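\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,geometry,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\DD}{\mathbb{S}}

\begin{document}

\title[ ]{Panel Data Models with More Individual Effects than Time Periods: Identification and Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fixed effects GMM requires fewer individual-specific parameters than time periods. We show that common parameters and moments of the individual effects can be estimated without this order condition. We assume stationary time series, parameters bounded in Euclidean norm, an analytic moment function with bounded mean and bounded average variance, and either strongly monotone moments or a strongly convex GMM criterion, all with dimension-free constants. No sparsity is imposed. Let $n$ and $T$ be the numbers of individuals and periods, and let $d$ be the number of moment conditions, which bounds the number of parameters. With independent periods, the identified set shrinks exponentially in $T$ at a rate free of $d$. With geometric strong mixing, it shrinks to a point if $\log d=o(T)$. In both cases a uniformly consistent estimator exists if, in addition, $T\to\infty$ and $\log(1+d/T)=o(\log n)$. When $n\ge T$ and $n,d\to\infty$, these conditions are also necessary in the linear instrumental variables model. For independent periods and $n\ge T$ we find the worst-case minimax rate, up to constants in its exponent. If analyticity is weakened to infinite differentiability, identification can fail with $20T$ individual effects.
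\end{abstract}

\maketitle

\section{Introduction}\label{s1}

This paper studies how much unobserved heterogeneity a panel data model can carry. We work with the model of Fern\'andez-Val and Lee (2013), FL hereafter. Each of $n$ individuals is observed for $T$ periods and satisfies $d$ moment conditions, which involve a common parameter $\theta$ and a $d_\alpha$-vector of individual effects. The conditions may be nonlinear and overidentified, and the regressors may be endogenous and depend on the effects in any way. The targets are $\theta$ and the moments of the effects. FL hold $d_\alpha$ fixed, note the order condition $d_\alpha<T$, and keep some coefficients common in order to save degrees of freedom. The same count appears in linear models: Chamberlain (1992) and Arellano and Bonhomme (2012) use $d_\alpha<T$, and Graham and Powell (2012) treat $d_\alpha=T$. It seems unavoidable, because with fewer periods the effects can be neither estimated nor differenced out.

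We show that the count is not what limits a stationary panel, and we find what does. Suppose that the parameters are bounded in Euclidean norm, that the moment function is analytic with bounded mean and bounded average variance, and that each individual's population problem is strongly monotone or strongly convex, with constants that do not depend on $d$. Under geometric strong mixing, the sampling assumption of FL, the targets can be estimated uniformly consistently if
\begin{equation}\label{order}
\log d=o(T)\qquad\text{and}\qquad \log(1+d/T)=o(\log n).
\end{equation}
The first requirement concerns identification. With independent periods it weakens to $T\to\infty$, and the identified set has width at most $Ce^{-cT}$ whatever the number of effects. The second concerns estimation, and says that a large cross section makes up for a short time series. Along sequences with $n\ge T$ and $n,d\to\infty$, both requirements are necessary in the linear instrumental variables (IV) model, even for a common parameter. With independent periods and $n\ge T$, the minimax error for the mean of a coefficient in that model lies between $ce^{-Ck_*}$ and $Ce^{-ck_*}$, where
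\begin{equation}\label{kstar}
k_*:=\min\left\{T,\ \frac{\log n}{\log(2+d\log n/T)}\right\}.
\end{equation}
The upper bound holds in all the models that we consider.

Bias corrections expand around a consistent estimator of the individual effects, and no such estimator is available here. We expand instead around an infinite ridge penalty, where the solution is known to be zero. The Taylor coefficients of an individual's population ridge path have unbiased estimators under independence, and analytic continuation carries the path to zero penalty. The resulting statistic is very noisy for each individual, but its bias does not depend on $d$. Averaging over individuals removes the noise.

Neither structural assumption can simply be dropped. There is an infinitely differentiable model, with dimension-free bounds on each derivative, in which $\theta$ is unidentified once $d_\alpha\ge20T$. Under smoothness of the kind assumed by FL, an order condition is therefore needed. The dimension-free identification result also fails if monotonicity and convexity are replaced by global identification. On the positive side, the consistency results extend to logit and quantile regression with sub-Gaussian regressors.

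The closest panel results are as follows. Botosaru and Powell (2026) identify moments of random coefficients in linear models with $d_\alpha>T$, assuming that these moments do not vary with the regressors. Chernozhukov, Hausman and Newey (2019) average and debias individual ridge regressions. Chernozhukov, Fern\'andez-Val, Hahn and Newey (2013) obtain exponentially shrinking bounds for discrete regressors with a fixed support. Hahn and Newey (2004), Hahn and Kuersteiner (2011), and Bonhomme, Jochmans and Weidner (2024) reduce the incidental parameter bias when $d_\alpha$ is bounded. Bonhomme, Jochmans, Newey and Weidner (2026) construct orthogonal moments of any order by evaluating the nodes of rooted trees at independent observations. Our statistics have the same algebraic form, but use no preliminary estimator. Chang and Kuchibhotla (2026) debias to growing order in a single sample, again around a pilot estimator.

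The idea that polynomial approximation allows estimation with fewer observations than parameters is central to Kong and Valiant (2018), who estimate the attainable prediction error in linear and Gaussian logistic regression. Chen, Liu and Mukherjee (2024) and Lu (2026) study regression functionals when dimension and sample size are proportional. These papers concern a single independent sample and rely on linear or single index structure. We borrow the continuation device from Barvinok (2016). Our lower bounds use moment matching as in Wu and Yang (2016) and Kong and Valiant (2017), in a design similar to that of Zeng, Balakrishnan, Han and Kennedy (2024). The smooth counterexample adapts the observation of Nemirovskii and Semenov (1973) that smooth functions on a Hilbert ball need not be approximable by polynomials.

Section \ref{s2} explains (\ref{order}) in two examples. Section \ref{s3} defines the model and the estimator, whose properties are derived in Section \ref{s4}. Section \ref{s5} gives the minimax rates and the new order conditions, and Section \ref{s6} concludes. Proofs are in the appendices.

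\section{Motivating examples}\label{s2}

The discussion in this section is informal, and takes the periods to be independent unless stated otherwise.

\subsection{Many random coefficients with endogenous regressors}
Let $y_{it}=x_{it}'\beta_i+\epsilon_{it}$, with instruments $w_{it}$ that are orthogonal to $\epsilon_{it}$ for each individual. Suppose that $|\beta_i|\le1$ and that $\Pi_i:=E[w_{it}x_{it}']$ has singular values in $[\kappa^{-1},1]$, where $E$ conditions on the individual. Starting from $b_{i0}=0$, use two new periods at each step to form
\[
b_{ir}=b_{i,r-1}+x_{i,2r-1}w_{i,2r-1}'\,w_{i,2r}\,(y_{i,2r}-x_{i,2r}'b_{i,r-1}).
\]
Then $E[b_{ir}]=\beta_i-(I-\Pi_i'\Pi_i)^r\beta_i$. The mean of $\beta_i$ is thus identified to within $(1-\kappa^{-2})^{\lfloor T/2\rfloor}$, however many regressors there are. The iterates themselves diverge when $d$ is large, since each step multiplies their variance by a power of $d$. A cross sectional average can afford a number of steps of order $\log n/\log d$. In a nonlinear model this argument breaks down, because the noise in one iterate biases the next.

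\subsection{Effects that vary by individual and market}
Suppose that individual $i$ is seen at time $t$ in a market $J_{it}$, drawn uniformly from $d$ markets, and has a separate coefficient in each. The IV estimand for market $j$ is a ratio whose denominator is a first stage probability $p_{ij}\in[1/2,1]$. We want the average of these ratios. If $d$ is much larger than $T$, an individual never visits most markets. However, $1/p$ is within $e^{-ck}$ of a polynomial of degree $k$, and the $k$-th moment of $p_{ij}$ is revealed by individuals who visit some market $k$ times. Such individuals are in the sample if $n$ is large relative to $(d/T)^k$, which leads to the second part of (\ref{order}). Under geometric mixing, serial dependence can erase events whose probability is exponentially small in $T$. The repeated visits survive only if $T$ is large relative to $\log d$, which leads to the first part.

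\section{The Model and Estimators}\label{s3}

Each individual has a time invariant type, which determines the law of the series $\{z_{it}\}$ and the parameter $\beta_{i0}=(\theta_0',\alpha_{i0}')'\in\mathbb R^{d_\beta}$. We write $E$ for the expectation given the type and $\bar E$ for the expectation over types. For a known function $g$ with $d\ge d_\beta$ components,
\[
g_i(\beta_{i0})=0,\qquad g_i(\beta):=E[g(z_{it};\beta)].
\]
Let $G(z;\beta):=\partial g(z;\beta)/\partial\beta'$ and $G_i(\beta):=E[G(z_{it};\beta)]$. The quantity of interest is
\[
\mu_0:=\bar E[\mu(\beta_{i0})]
\]
for a known scalar function $\mu$. This covers the components of $\theta_0$ and the moments of the effects.

Throughout, $n,T,d\ge2$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and a prime denotes the transpose without conjugation. Fix $M\ge1$, $\delta\in(0,1]$ and $a\in(0,1)$. Let $\BB$ be the closed unit ball of $\mathbb R^{d_\beta}$, and let $\UU:=\{\beta\in\mathbb C^{d_\beta}:\operatorname{dist}(\beta,\BB)<\delta\}$. The unit radius is a normalization.

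\begin{condition}[Sampling]\label{c1}
(i) The types and series are independent and identically distributed across $i$. (ii) Given the type, $\{z_{it}\}$ is strictly stationary, with strong mixing coefficients $a_i(l)\le Ma^l$ for $l\ge1$.
\end{condition}

\begin{condition}[Analyticity and moments]\label{c2}
(i) The function $g$ is measurable, and $g(z;\cdot)$ and $\mu$ are holomorphic on $\UU$ and real at real arguments. (ii) $|g_i|\le M$ and $|\mu|\le M$ on $\UU$. (iii) For all $\beta\in\UU$ and $m\le T$,
\[
E\Big|\sum_{t=1}^m\{g(z_{it};\beta)-g_i(\beta)\}\Big|^2\le M^2dm .
\]
\end{condition}

\begin{condition}[Identification]\label{c3}
$|\beta_{i0}|<1$, and one of the following holds, the same known one for all types:
(a) $d=d_\beta$ and $u'G_i(\beta)u\ge|u|^2/M$ for all $\beta\in\BB$ and real $u$;
(b) the Hessian of $|g_i(\beta)|^2/2$ is at least $I/M$ on $\BB$, and Condition \ref{c2}(iii) also holds for $G(z_{it};\beta)'u$ in place of $g(z_{it};\beta)$, for every unit vector $u\in\mathbb C^d$.
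\end{condition}

Condition \ref{c2}(iii) bounds the average long run variance of the $d$ moments. In the linear IV model with independent periods, Conditions \ref{c2} and \ref{c3}(b) hold for a linear $\mu$ if $|\beta_{i0}|<1$, the entries of $w_{it}$ and $x_{it}$ are bounded, $|E[w_{it}w_{it}']|$, $|E[x_{it}x_{it}']|$ and $E[y_{it}^2]$ are bounded, and the smallest singular value of $\Pi_i$ is bounded away from zero. The first stage may otherwise vary freely across individuals. Case (a) covers the scores of strongly convex M-estimation problems.

To define the estimator, set $\gamma:=\beta$ and $t(z;\gamma):=g(z;\beta)$ in case (a). In case (b), introduce Lagrange multipliers as in Newey and Smith (2004) and FL, and set
\[
\gamma:=\begin{pmatrix}\beta\\ \lambda\end{pmatrix},\qquad
t(z;\gamma):=\begin{pmatrix}-G(z;\beta)'\lambda\\ g(z;\beta)+\lambda\end{pmatrix}.
\]
The population ridge path $\gamma_i(s)$, $s\in[0,1]$, solves $(1-s)\gamma+sE[t(z_{it};\gamma)]=0$. In case (b), its first block $\beta_i(s)$ minimizes $(1-s)|\beta|^2+s^2|g_i(\beta)|^2$. In both cases $\beta_i(0)=0$ and $\beta_i(1)=\beta_{i0}$.

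Choose an order $1\le k\le T/2$ and let $m:=\lfloor T/(2k)\rfloor$, so that $m\ge T/(4k)$. For $b=1,\dots,k$, define
\[
\hat f_{ib}(\gamma):=\gamma-\frac1m\sum_{l=(2b-2)m+1}^{(2b-1)m}t(z_{il};\gamma).
\]
For $(s_1,\dots,s_k)$ near zero, the equation $\gamma=\sum_bs_b\hat f_{ib}(\gamma)$ has a unique solution near zero. Call its first block $\hat\beta_i(s_1,\dots,s_k)$. With $\partial_A:=\prod_{b\in A}\partial/\partial s_b$, let
\[
U_{ij}:=\frac{(k-j)!}{k!}\sum_{A\subset\{1,\dots,k\},\,|A|=j}\partial_A\,\mu(\hat\beta_i(s_1,\dots,s_k))\Big|_{s_1=\dots=s_k=0}.
\]
The statistic $U_{ij}$ estimates the coefficient of $s^j$ in $\mu(\beta_i(s))$. It can be computed by iterating the equation $k$ times from zero and discarding the terms that contain some $s_b^2$. No matrix is inverted.

Let $\phi(v):=\log(1-rv)/\log(1-r)$, where $r\in(0,1)$ depends only on $(M,\delta)$ and is specified in Lemma \ref{l2}. Let $\omega_{jk}\in[0,1]$ be the sum of the coefficients of $v^0,\dots,v^k$ in $\phi(v)^j$. The extrapolated ridge GMM (XR-GMM) estimator is
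\[
\hat\mu_k:=\frac1n\sum_{i=1}^nS_{ik},\qquad S_{ik}:=\sum_{j=0}^k\omega_{jk}U_{ij}.
\]
For dependent data we use a trimmed version. Let $\xi_{ib}$ stack the partial derivatives of $\hat f_{ib}$ at zero of orders $0,\dots,k-1$. Define $\tilde S_{ik}$ like $S_{ik}$, with $\hat f_{ib}$ replaced by $\hat f_{ib}1\{|\xi_{ib}|\le\tau\}$, where $\tau:=a^{-m/(4k)}$.

\section{Asymptotic Theory for XR-GMM Estimators}\label{s4}

Unless a subscript indicates otherwise, the positive constants $c$, $C$ and $\rho<1$ depend only on $(M,\delta,a)$. In particular, they do not depend on $n$, $T$, $d$, $g$ or $\mu$. The results of this section do not use the restriction that $\theta_0$ is common.

\begin{theorem}[Bias and variance with independent periods]\label{th1}
Suppose that Conditions \ref{c1}--\ref{c3} hold and that the periods are independent given the type. Then, for $1\le k\le T/2$ and every type,
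\[
|E[S_{ik}]-\mu(\beta_{i0})|\le C\rho^k,\qquad
E(S_{ik}-E[S_{ik}])^2\le\sum_{j=1}^k\Big(\frac{Cdj}{T}\Big)^j .
\]
\end{theorem}

The dimension enters only the variance, which is divided by $n$ when we average over individuals. Serial dependence brings the dimension back into the bias, but only through a term that is exponentially small in $T$.

\begin{theorem}[Bias and variance under mixing]\label{th2}
Suppose that Conditions \ref{c1}--\ref{c3} hold. Then, for $1\le k\le T/2$ and every type,
\begin{align*}
|E[\tilde S_{ik}]-\mu(\beta_{i0})|&\le C\rho^k+d^{C_k}e^{-T/C_k},\\
E[\tilde S_{ik}^2]&\le C_k(1+d/T)^k+d^{C_k}e^{-T/C_k}.
\end{align*}
\end{theorem}

When $d$ is moderate, Theorem \ref{th1} recovers the limit distribution that FL obtain for fixed $d$ and $n$ proportional to $T$. Let $V_\mu:=\bar E[(\mu(\beta_{i0})-\mu_0)^2]$.

\begin{corollary}[Limit distribution]\label{cor1}
Under the conditions of Theorem \ref{th1}, let $k=\lceil\log n/\log(1/\rho)\rceil$. If $n\to\infty$, $V_\mu$ is bounded away from zero, and $T\ge Cd\log n$ for a large enough $C$, then $\sqrt{n/V_\mu}\,(\hat\mu_k-\mu_0)\to_dN(0,1)$. The sample variance of the $S_{ik}$ is consistent for $V_\mu$.
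\end{corollary}

\section{Minimax Rates and Order Conditions}\label{s5}

A population is a joint law for the type and the series. Given $g$, $\mu$ and the constants, let $\mathcal P_\mix$ be the set of populations that satisfy Conditions \ref{c1}--\ref{c3}, and let $\mathcal P_\ind$ be the subset with independent periods. For each class, let $W$ be the supremum of the difference in $\mu_0$ between two populations that generate the same law of $(z_{i1},\dots,z_{iT})$. This is the largest width of the identified set. Let $R$ be the minimax root mean squared error for $\mu_0$ over all estimators. Note that $R\ge W/2$.

The lower bounds are for the \emph{linear model}, by which we mean
\[
g(z;\beta)=w(x'\beta-y),\qquad w,x\in\mathbb R^d,\qquad \mu(\beta)=\beta_1,\qquad M\ge16 .
\]
If $\beta_1$ varies across individuals, the target is its mean. If the populations are restricted so that it does not vary, the target is a common parameter. Every lower bound for the second problem applies to the first.

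\begin{theorem}[Minimax rate with independent periods]\label{th3}
Let $k_*$ be as in (\ref{kstar}).
\begin{enumerate}
\item[(i)] For every $g$ and $\mu$, $W_\ind\le Ce^{-cT}$ and $R_\ind\le Ce^{-ck_*}$.
\item[(ii)] For the mean in the linear model, $W_\ind\ge6^{-T-1}$. If $n\ge T$, then $R_\ind\ge ce^{-Ck_*}$.
\item[(iii)] For the common parameter in the linear model, $W_\ind\ge6^{-T-1}/2$ if $d>T$. If $n\ge T$ and $d\ge T^{1+\varepsilon}$ for some $\varepsilon>0$, then $R_\ind\ge c_\varepsilon e^{-C_\varepsilon k_*}$.
\end{enumerate}
\end{theorem}

When $d\ge T^{1+\varepsilon}$, the exponent $k_*$ is of order $\min\{T,\log n/\log d\}$. The next theorem gives the conditions that take the place of $d_\alpha<T$.

\begin{theorem}[Order conditions]\label{th4}
Let $n,d\to\infty$ with $n\ge T$. Each entry of the table is sufficient for the conclusion at the head of its column, for every sequence of functions $g$ and $\mu$. It is also necessary in the linear model, both for the mean and for the common parameter.
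\begin{center}
\begin{tabular}{lll}
\toprule
 & $W\to0$ & $R\to0$\\
\midrule
$\mathcal P_\ind$ & $T\to\infty$ & $T\to\infty$ and $\log(1+d/T)=o(\log n)$\\
$\mathcal P_\mix$ & $\log d=o(T)$ & $\log d=o(T)$ and $\log(1+d/T)=o(\log n)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

For instance, under mixing we can take $d_\alpha=d=T^{10}$ if $n$ grows faster than every power of $T$. If $n$ is proportional to $T$, we can take $d_\alpha=d=T(\log T)^{10}$, but not $d_\alpha=d=T^{1.1}$. The sufficient conditions extend to distributions, and to some models that are not analytic.

\begin{corollary}[Distribution of a coefficient]\label{cor2}
Under the conditions for $R\to0$ in Theorem \ref{th4}, for any given unit vector $u$, the distribution of $u'\beta_{i0}$ can be estimated uniformly consistently in the $1$-Wasserstein distance.
\end{corollary}

\begin{corollary}[Index models]\label{cor3}
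Let $g(z;\beta)=x\,\psi(y,x'\beta)$, with $\psi$ measurable and $|\psi|\le M$. Replace the requirements on $g$ in Condition \ref{c2} by the following: $E\exp\{(u'x_{it})^2/M^2\}\le2$ for all real unit vectors $u$, and the first two derivatives of $v\mapsto E[\psi(y_{it},v)\mid x_{it}]$ are bounded by $M$. If Condition \ref{c3}(a) holds and $|\beta_{i0}|\le1/2$, then the sufficiency statements of Theorem \ref{th4} remain valid.
\end{corollary}

The logit model has $\psi(y,v)=e^v/(1+e^v)-y$. Regression at quantile $q$ has $\psi(y,v)=1\{y\le v\}-q$. Our last result shows what can happen without Condition \ref{c2} or Condition \ref{c3}.

\begin{theorem}[Role of the conditions]\label{th5}
There is an absolute constant $c_0>0$ such that each model below has two populations with independent periods, the same law of $(z_{i1},\dots,z_{iT})$, and scalar common parameters at least $c_0$ apart.
\begin{enumerate}
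\item[(i)] For every $T$ and $d_\alpha\ge20T$, a model that satisfies Condition \ref{c3}(a) and, at real $\beta$, Condition \ref{c2}(ii)--(iii), with absolute constants. In this model $g$ is infinitely differentiable, and for each $j\ge1$ its $j$-th derivative in $\beta$ is bounded in operator norm by a constant that depends only on $j$.
\item[(ii)] For every $T$ and some $d$, a model with $g$ quadratic in $\beta$ that satisfies Condition \ref{c2} with absolute constants, $|\beta_{i0}|<1$, and $|g_i(\beta)|\ge c_0|\beta-\beta_{i0}|$ on $\BB$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{s6}

In stationary panels with analytic moment conditions that are well conditioned in the sense of Conditions \ref{c2} and \ref{c3}, the individual effects may far outnumber the periods. Under geometric mixing the time dimension has to dominate only the logarithm of the number of moments, and the remaining burden falls on the cross section. These results describe what is possible. The lower bounds also show that convergence is slow in the worst case when $d$ exceeds $T$. We have not determined the constants in the exponent of Theorem \ref{th3}, the minimax rate under mixing, or the panel length needed when only global identification is assumed.

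\appendix

\section{Upper Bounds}

We fix a type and drop the index $i$. Write $\|X\|:=(E|X|^2)^{1/2}$ and $\bar f:=E[\hat f_b]$. Let $\VV$ be the set of complex $\gamma$ with $\operatorname{dist}(\beta,\BB)<\delta/2$ and, in case (b), $|\lambda|<M+1$. By Condition \ref{c2} and Cauchy's inequality, $|G_i|\le2M/\delta$ there. Hence, on $\VV$,
\begin{equation}\label{noise}
|\bar f(\gamma)|\le C,\qquad \|\hat f_b(\gamma)-\bar f(\gamma)\|\le C(d/m)^{1/2}\le C(dk/T)^{1/2}.
\end{equation}

Let $h$ be a random holomorphic map with $\|h\|\le\sigma$ on the open ball of radius $\delta/4$ about $\gamma$. For unit vectors $v_1,\dots,v_q$, apply Cauchy's formula to $\zeta\mapsto h(\gamma+\sum_l\zeta_lv_l)$ on the circles $|\zeta_l|=\delta/(8q)$. Minkowski's inequality gives $\|D^qh(\gamma)[v_1,\dots,v_q]\|\le\sigma(8q/\delta)^q$. If $h,X_1,\dots,X_q$ are independent, conditioning on the $X_l$ then gives
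\begin{equation}\label{cauchy}
\|D^qh(\gamma)[X_1,\dots,X_q]\|\le\sigma\,q!\,(8e/\delta)^q\prod_{l=1}^q\|X_l\|.
\end{equation}
Cauchy's formula and Fubini's theorem also show that $\bar f$ is holomorphic and that $E$ commutes with differentiation.

\subsection{Some Lemmas}

\begin{lemma}\label{l1}
There is $\eta\in(0,1]$, depending only on $(M,\delta)$, such that the ridge path extends holomorphically to $\DD:=\{s\in\mathbb C:\operatorname{dist}(s,[0,1])<\eta\}$. It satisfies $\gamma(0)=0$ and $\beta(1)=\beta_0$. For $s\in\DD$, $\gamma(s)=s\bar f(\gamma(s))$, the open ball of radius $\delta/4$ about $\gamma(s)$ lies in $\VV$, and $J(s):=I-sD\bar f(\gamma(s))$ satisfies $|J(s)^{-1}|\le C$.
\end{lemma}

\begin{proof}
Let $s\in[0,1]$. In case (b), the second block of the equation is $\lambda=-sg_i(\beta)$. In both cases the equation therefore reduces to
\[
(1-s)\beta+s^\nu h(\beta)=0,
\]
where $(h,\nu)=(g_i,1)$ in case (a) and $(h,\nu)=(G_i'g_i,2)$ in case (b). We have $h(\beta_0)=0$, and the symmetric part of $Dh$ is at least $I/M$ on $\BB$. The symmetric part of $(1-s)I+s^\nu Dh$ is then at least $I/(2M)$, so there is at most one solution in $\BB$. At $s=1$ it is $\beta_0$. For $s<1$, any solution has
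\[
(1-s)\beta'(\beta-\beta_0)=-s^\nu h(\beta)'(\beta-\beta_0)\le0,
\]
so that $|\beta|\le|\beta_0|<1$. The set of $s\in[0,1]$ for which a solution exists contains zero, is closed by compactness, and is relatively open by the implicit function theorem. The path thus exists and is continuous on $[0,1]$, with $|\lambda(s)|\le M$.

In case (a), $J(s)=(1-s)I+sDh$. In case (b), the lower right block of $J(s)$ is $I$, the off-diagonal blocks are $-sG_i'$ and $sG_i$, and the Schur complement is $(1-s)I+s^2Dh$. In both cases $|J(s)^{-1}|\le C$ on $[0,1]$.

Fix $s_0\in[0,1]$ and consider the map $\gamma\mapsto\gamma-J(s_0)^{-1}\{\gamma-s\bar f(\gamma)\}$. By (\ref{noise}) and (\ref{cauchy}), when $|\gamma-\gamma(s_0)|\le\delta/4$ its derivative has norm at most $C(|s-s_0|+|\gamma-\gamma(s_0)|)$. It moves $\gamma(s_0)$ by at most $C|s-s_0|$. We can therefore choose $r_1\le\delta/4$ and then $\eta$, depending only on $(M,\delta)$, so that for $|s-s_0|<\eta$ it maps the closed complex ball of radius $r_1$ about $\gamma(s_0)$ into itself, with derivative at most $1/2$. Its fixed point is holomorphic in $s$, as a uniform limit of holomorphic iterates, and satisfies $|J(s)^{-1}|\le2|J(s_0)^{-1}|$.

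By continuity and uniqueness, this fixed point agrees with the real path near $s_0$. The path is therefore real analytic, and the local extensions agree on overlaps by the identity theorem.
\end{proof}

For $F$ holomorphic on $\DD$ with Taylor series $\sum_jF_js^j$ at zero, let $\Lambda_kF:=\sum_{j\le k}\omega_{jk}F_j$.

\begin{lemma}\label{l2}
Let $r:=1-e^{-2/\eta}$ and $\rho:=2r/(1+r)$. For a possibly random holomorphic $F$,
\[
\|\Lambda_kF-F(1)\|\le C\rho^k\sup_{s\in\DD}\|F(s)\|,\qquad \|\Lambda_kF\|\le C\sup_{s\in\DD}\|F(s)\|.
\]
\end{lemma}

\begin{proof}
For $|v|\le1/\rho$, the number $1-rv$ has positive real part and modulus in $[(1-r)/2,2]$. Since $\phi(v)=-(\eta/2)\log(1-rv)$, the distance from $\phi(v)$ to $[0,1]$ is at most $(\eta/2)\{(\log2)^2+\pi^2/4\}^{1/2}<\eta$. The Taylor coefficients $c_l$ of $F\circ\phi$ thus satisfy $\|c_l\|\le\rho^l\sup_\DD\|F\|$. Because $\phi(0)=0$ and $\phi(1)=1$, we have $\Lambda_kF=\sum_{l\le k}c_l$ and $F(1)=\sum_lc_l$.
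\end{proof}

\begin{lemma}\label{l3}
Let $\Delta_1,\dots,\Delta_k$ be independent random holomorphic maps with $\|\Delta_b\|\le\sigma$ on $\VV$. For $s\in\DD$ and small $\epsilon\in\mathbb C^k$, let $\gamma(s,\epsilon)$ be the solution near $\gamma(s)$ of
\[
\gamma=s\bar f(\gamma)+\sum_b\epsilon_b\Delta_b(\gamma).
\]
For $|A|=j$, let $H_A(s):=\partial_A\mu(\beta(s,\epsilon))|_{\epsilon=0}/j!$, where the derivatives are in $\epsilon$. Then $H_A$ is holomorphic on $\DD$, depends only on $(\Delta_b:b\in A)$, and is linear in each of them. For $j\ge1$, $\sup_\DD\|H_A\|\le(C\sigma)^j$.
\end{lemma}

\begin{proof}
Let $\gamma_A:=\partial_A\gamma(s,\epsilon)|_{\epsilon=0}$ for nonempty $A$. Write $P\vdash A$ if $P$ is a partition of $A$. The empty set has one partition, with no blocks. By the chain rule, with all derivatives evaluated at $\gamma(s)$,
\begin{align}
J(s)\gamma_A&=s\sum_{P\vdash A,\,|P|\ge2}D^{|P|}\bar f\,[\gamma_B:B\in P]+\sum_{b\in A}\sum_{P\vdash A\setminus\{b\}}D^{|P|}\Delta_b[\gamma_B:B\in P],\label{rec}\\
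j!\,H_A&=\sum_{P\vdash A}D^{|P|}\mu\,[\gamma_B:B\in P].\label{rec2}
\end{align}
The qualitative claims follow by induction on $|A|$, for $\gamma_A$ as well as for $H_A$. In particular, the random factors in each term depend on disjoint sets of the $\Delta_b$, so that (\ref{cauchy}) applies. By Lemma \ref{l1} and induction, $\|\gamma_A\|\le x_j\sigma^j$, where, for a constant $L$ that depends only on $(M,\delta)$,
\[
x_j:=L\sum_{\substack{P\vdash\{1,\dots,j\}\\|P|\ge2}}|P|!\,L^{|P|}\prod_{B\in P}x_{|B|}
+Lj\sum_{P\vdash\{1,\dots,j-1\}}|P|!\,L^{|P|}\prod_{B\in P}x_{|B|}.
\]
The series $X(u):=\sum_{j\ge1}x_ju^j/j!$ is the unique formal solution with $X(0)=0$ of the scalar equation
\[
X=L\,\frac{(LX)^2+u}{1-LX}.
\]
By the implicit function theorem, it converges on a disc that depends only on $L$. By (\ref{rec2}), $\|H_A\|/\sigma^j$ is at most the coefficient of $u^j$ in $L^2X/(1-LX)$, which is at most $C^j$.
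\end{proof}

\subsection{Proof of Theorem \ref{th1}}

For a map $h$ that is holomorphic near zero, solve $\gamma=sh(\gamma)$ in powers of $s$. The coefficient of $s^l$ in $\mu(\beta)$ is a homogeneous polynomial of degree $l$ in the derivatives of $h$ at zero of order less than $l$. Let $\Psi_l(h_1,\dots,h_l)$ be the associated symmetric multilinear form. Taking $h=\sum_bs_b\hat f_b$ shows that
\begin{equation}\label{ustat}
U_l=\binom kl^{-1}\sum_{|A|=l}\Psi_l(\hat f_b:b\in A).
\end{equation}
Set $\Delta_b:=\hat f_b-\bar f$ and $\Delta_A:=(\Delta_b:b\in A)$. Expanding (\ref{ustat}) by multilinearity, and using $\binom{k-j}{l-j}/\binom kl=\binom lj/\binom kj$, gives
\[
U_l=\sum_{j=0}^l\binom lj\binom kj^{-1}\sum_{|A|=j}\Psi_l(\Delta_A,\bar f,\dots,\bar f).
\]
On the other hand, taking $h=s\bar f+\sum_b\epsilon_b\Delta_b$ shows that, for $|A|=j$ and $s$ near zero,
\[
s^jH_A(s)=\sum_{l\ge j}\binom ljs^l\,\Psi_l(\Delta_A,\bar f,\dots,\bar f).
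\]
Comparing the last two displays, with $F(s):=\mu(\beta(s))$,
\begin{equation}\label{hoeff}
S_k=\Lambda_kF+\sum_{j=1}^k\binom kj^{-1}\sum_{|A|=j}\Lambda_k[s^jH_A].
\end{equation}

The $\Delta_b$ are independent, and their derivatives have mean zero. For $b\in A$, the term indexed by $A$ therefore has mean zero given all the $\Delta_{b'}$ with $b'\ne b$. The terms in the double sum are thus centered and mutually orthogonal. It follows that $E[S_k]=\Lambda_kF$, and Lemmas \ref{l1} and \ref{l2} give the bias bound. By Lemmas \ref{l2} and \ref{l3}, (\ref{noise}), and $|s|\le2$ on $\DD$,
\[
\|S_k-E[S_k]\|^2\le\sum_{j=1}^k\binom kj^{-1}\Big(\frac{Cdk}{T}\Big)^j .
\]
The variance bound follows from $\binom kj\ge(k/j)^j$. \qed

\subsection{Proof of Theorem \ref{th2}}

We use the following inequalities (Hall and Heyde, 1980, Theorem A.5 and Corollary A.2). If the real variables $X$ and $Y$ are measurable with respect to two $\sigma$-fields whose strong mixing coefficient is $a_0$, then
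\begin{equation}\label{mixing}
|Cov[X,Y]|\le4a_0\operatorname{ess\,sup}|X|\operatorname{ess\,sup}|Y|,\qquad |Cov[X,Y]|\le8a_0^{1/2}(E[X^4]E[Y^4])^{1/4}.
\end{equation}

Fix $A$ with $1\le|A|=j\le k$. By (\ref{rec}) and (\ref{rec2}) at $s=0$, $\Psi_j(\hat f_b:b\in A)$ is a multilinear form in $(\xi_b:b\in A)$. It is a sum of at most $C_k$ tensor contractions. Each runs over $j$ indices of range at most $2d$, and involves one derivative of $\mu$ at zero. The absolute values of its coefficients therefore sum to at most $d^{C_k}$, where we use $d\ge2$ to absorb constants. Also $\|\xi_b\|\le d^{C_k}$, by (\ref{noise}) and (\ref{cauchy}).

Let $Y$ be this form evaluated at the trimmed vectors $\tilde\xi_b:=\xi_b1\{|\xi_b|\le\tau\}$. Let $Y^*$ be the same form evaluated at independent copies of them. The blocks are more than $m$ periods apart. Applying the first inequality in (\ref{mixing}) $j-1$ times to each monomial of $Y$ and $Y^2$ gives
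\[
|E[Y]-E[Y^*]|+|E[Y^2]-E[Y^{*2}]|\le d^{C_k}\tau^{2k}a^m=d^{C_k}a^{m/2}.
\]
Since $|E[\tilde\xi_b]-E[\xi_b]|\le\|\xi_b\|^2/\tau$, multilinearity gives
\[
|E[Y^*]-\Psi_j(\bar f,\dots,\bar f)|\le d^{C_k}/\tau .
\]
Trimming can only reduce the absolute value of a multilinear form. Lemma \ref{l3} at $s=0$, with independent copies of the $\hat f_b$ as the $\Delta_b$, therefore gives $E[Y^{*2}]\le C_k(1+d/T)^k$.

Both $a^{m/2}$ and $1/\tau$ are at most $e^{-T/C_k}$. Finally, $\sum_j\omega_{jk}\Psi_j(\bar f,\dots,\bar f)=\Lambda_kF$, which is within $C\rho^k$ of $\mu(\beta_0)$. Summing over $A$ and $j$ as in (\ref{ustat}) completes the proof. \qed

\subsection{Proof of Theorem \ref{th3}(i) and of sufficiency in Theorem \ref{th4}}

The number $\bar EE[S_{ik}]$ is determined by the law of the data. Hence $W_\ind\le2C\rho^{\lfloor T/2\rfloor}$.

Let $Q:=d\log n/T$ and $k:=\lfloor c_1k_*\rfloor$ with $c_1\le1/2$, so that $k\le T/2$ and $k\le\log n$. If $k=0$, then $k_*<1/c_1$ and the bound on $R_\ind$ is trivial. Otherwise, Theorem \ref{th1} and $|\mu|\le M$ bound the mean squared error of $\hat\mu_k$ by
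\[
C\rho^{2k}+n^{-1}\{C+k(1+CQ)^k\}\le C\rho^{2k}+Cn^{-1}(2+Q)^{Ck}.
\]
For small $c_1$, $(2+Q)^{Ck}\le n^{1/2}$. Since $k_*\le\log n/\log2$, the right side is at most $Ce^{-ck_*}$. This proves Theorem \ref{th3}(i).

For Theorem \ref{th4}, fix $k$. If $\log(1+d/T)=o(\log n)$, then $(1+d/T)^k/n\to0$. If $\log d=o(T)$, then $T\to\infty$ and $d^{C_k}e^{-T/C_k}\to0$. Apply Theorem \ref{th1} to the average of the $S_{ik}$, or Theorem \ref{th2} to the average of the $\tilde S_{ik}$. In each cell of the table, the upper limit of $W$ or $R$ is then at most $C\rho^k$. Now let $k\to\infty$. \qed

\subsection{Proofs of the corollaries}

\emph{Corollary \ref{cor1}.} The bias is $O(1/n)$. If the constant in $T\ge Cd\log n$ is large, then $k\le T/2$ and each base in the variance bound of Theorem \ref{th1} is at most $1/2$. That bound is then $O(d/T)=o(1)$. Hence $S_{ik}-\mu(\beta_{i0})$ and $\sqrt n\{\hat\mu_k-n^{-1}\sum_i\mu(\beta_{i0})\}$ both tend to zero in mean square. The claims follow from the central limit theorem and the law of large numbers for the bounded variables $\mu(\beta_{i0})$. \qed

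\emph{Corollary \ref{cor2}.} Each function $(u'\beta/2)^l$ satisfies Condition \ref{c2}, so each moment has a uniformly consistent estimator. Fix $\varepsilon>0$. Approximating Lipschitz functions by Bernstein polynomials gives an integer $q$ such that the distance between two laws on $[-1,1]$ is at most $\varepsilon$ plus $C_q$ times the largest difference in their first $q$ moments. Choose a law on $[-1,1]$ whose first $q$ moments are closest to the estimates. Its expected distance from the truth is at most $\varepsilon+o(1)$, uniformly. Let $\varepsilon\to0$ slowly. \qed

\emph{Corollary \ref{cor3}.} Let $\psi_h(y,\cdot)$ be the convolution of $\psi(y,\cdot)$ with the $N(0,h^2)$ density, and let $g^h(z;\beta):=x\psi_h(y,x'\beta)$. The function $\psi_h(y,\cdot)$ is entire, with $|\psi_h(y,v)|\le M\exp\{(\operatorname{Im}v)^2/(2h^2)\}$. If $|\operatorname{Im}\beta|\le h/(2M)$, then $E|\psi_h(y,x'\beta)|^8\le2M^8$. By the Cauchy--Schwarz inequality, $E|u'g^h(z;\beta)|^4\le C$ for all unit vectors $u$. Together with the second inequality in (\ref{mixing}), this verifies Condition \ref{c2} for $g^h$, with $\min\{\delta,h/(2M)\}$ in place of $\delta$ and a larger $M$.

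The derivative bounds give $|g^h_i-g_i|\le Ch$ and $|G^h_i-G_i|\le Ch$ on $\BB$. For small $h$, Condition \ref{c3}(a) thus holds for $g^h$ with constant $2M$. Moreover, $(\beta-\beta_{i0})'g_i^h(\beta)>0$ on a sphere of radius $C'h\le1/4$ about $\beta_{i0}$. By Brouwer's theorem, $g_i^h$ has a zero inside this sphere. Since $\mu$ is Lipschitz on $\BB$, the target defined by $g^h$ is within $Ch$ of $\mu_0$. Apply the sufficiency part of Theorem \ref{th4} to $g^h$, treating all coordinates as individual-specific, and let $h\to0$. \qed

\section{Lower Bounds}

We use Le Cam's two point bound. If two populations have targets $\Delta$ apart, and the laws of their panels are within total variation distance $1/2$, then $R\ge\Delta/4$. Indeed, under one of the two populations any estimator errs by at least $\Delta/2$ with probability at least $1/4$.

\subsection{Some Lemmas}

\begin{lemma}\label{l4}
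For each $K\ge2$ there are lists $p^+,p^-\in[1/2,1]^K$ with the same power sums of orders $1,\dots,K-1$, and
\[
\Big|\frac1K\sum_{l=1}^K\frac1{4p_l^+}-\frac1K\sum_{l=1}^K\frac1{4p_l^-}\Big|\ge6^{-K}.
\]
\end{lemma}

\begin{proof}
Let $4p_l^\pm:=3+\cos u_l^\pm$, where $u_l^+:=2l\pi/K$ and $u_l^-:=(2l+1)\pi/K$. The average of $\cos(ju_l^\pm)$ over $l$ is $(\pm1)^{j/K}$ if $K$ divides $j$, and zero otherwise. This gives the first claim. With $\varrho:=3-\sqrt8>1/6$, the Poisson kernel formula gives
\[
\frac1{3+\cos u}=\frac1{\sqrt8}\Big\{1+2\sum_{j\ge1}(-\varrho)^j\cos ju\Big\}.
\]
The difference of the averages is therefore $\sqrt2\sum_{q\text{ odd}}(-\varrho)^{qK}$, and all its terms have the same sign.
\end{proof}

We now define types in the linear model. Let $e_1,\dots,e_d$ be the coordinate vectors, and let $O$ be an orthogonal matrix with first row $d^{-1/2}(1,\dots,1)$. A type is a vector $p\in[1/2,1]^d$. Independently over time, draw a market $J_t$ uniformly from $\{1,\dots,d\}$ and a Bernoulli variable $D_t$ with mean $p_{J_t}$. Set
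\[
w_t:=\sqrt d\,Oe_{J_t},\qquad x_t:=D_tw_t,\qquad y_t:=1/4 .
\]
Then $G_i=O\operatorname{diag}(p)O'$, and the $j$-th entry of $O'\beta_{i0}$ is $1/(4\sqrt d\,p_j)$. Hence $|\beta_{i0}|\le1/2$, and the first coordinate of $\beta_{i0}$ is $d^{-1}\sum_j1/(4p_j)$. For complex $|\beta|\le2$ and $|u|=1$,
\begin{equation}\label{design}
|g_i(\beta)|\le3,\qquad E|g(z_t;\beta)|^2\le9d,\qquad E|G(z_t;\beta)'u|^2\le d .
\end{equation}
Conditions \ref{c1}, \ref{c2}, and both cases of Condition \ref{c3} hold with $M=16$.

\begin{lemma}\label{l5}
Let $n\ge T$ and $K\ge2$.
\begin{enumerate}
\item[(i)] There are two populations in $\mathcal P_\ind$ whose means of $\beta_1$ are at least $6^{-K}$ apart, and whose panel laws are within total variation distance $n^2[eT/\{d(K-1)\}]^{K-1}$.
\item[(ii)] If $K\le d$, there are two populations in $\mathcal P_\ind$ in which $\beta_1$ is common, with values at least $6^{-K}/2$ apart, and whose panel laws are within distance $en^2(eT/d)^{K-1}$.
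\end{enumerate}
In both parts the laws coincide, for every $n$, if $K>T$.
\end{lemma}

\begin{proof}
(i) Draw the $p_j$ independently and uniformly from the list $p^\pm$. Given $(J_1,\dots,J_T)$, the outcomes in different markets are independent. In a market visited $h$ times, the probability of any pattern of outcomes is the average over the list of a polynomial of degree $h$. It does not depend on the sign if $h<K$. The two laws thus agree on the event that no individual visits a market $K$ times or more. The complement has probability at most
\[
nd\binom TKd^{-K}\le nT\frac{(T/d)^{K-1}}{(K-1)!},
\]
which gives the bound. It is empty if $K>T$.

(ii) Form $\lfloor d/K\rfloor$ groups of $K$ markets, which cover at least half of the markets. Set $p_j=1$ for the markets left over. Independently across groups, assign a uniformly random permutation of $p^\pm$ to each group. Then $\beta_1$ is the same for all individuals, and Lemma \ref{l4} gives the separation. In a group visited $h$ times, the conditional probability of any pattern of outcomes is a symmetric polynomial of degree at most $h$ in $p^\pm$. It is therefore a function of the first $h$ power sums, and does not depend on the sign if $h<K$. The probability that some individual visits some group $K$ times or more is at most
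\[
n\frac dK\binom TK\Big(\frac Kd\Big)^K\le nd\Big(\frac{eT}d\Big)^K\le en^2\Big(\frac{eT}d\Big)^{K-1},
\]
and it is zero if $K>T$.
\end{proof}

\begin{lemma}\label{l6}
Let $2\le K\le d$, and suppose that $2Td(KT/d)^{K-1}\le a^T$. Then $W_\mix\ge6^{-K}/2$ for the common parameter in the linear model.
\end{lemma}

\begin{proof}
Start from the populations of Lemma \ref{l5}(ii), with series $z_t^0=(y_t,x_t,w_t)$ for $t\in\mathbb Z$. Let $\chi_t:=0$ if some group is visited at least $K-1$ times in periods $t-T+1,\dots,t-1$, and let $\chi_t:=1$ otherwise. We observe the stationary series $z_t:=\chi_tz_t^0$. The variable $\chi_t$ is independent of $z_t^0$, and $\varepsilon:=\Pr(\chi_t=0)\le d(KT/d)^{K-1}$. Thus $2T\varepsilon\le a^T$.

We first check the conditions. The mean moment function is multiplied by $1-\varepsilon\ge3/4$, so $\beta_{i0}$ is unchanged and the curvature bounds in Condition \ref{c3} hold. For $m\le T$, (\ref{design}) gives
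\[
\Big\|\sum_{t=1}^m(1-\chi_t)g(z_t^0;\beta)\Big\|\le3m(\varepsilon d)^{1/2}\le3(dm)^{1/2},
\]
and similarly for $G'u$. The variance bounds therefore hold with $M=16$.

For the mixing coefficients, note that $(z_t:t\ge T)$ depends only on $(z_t^0:t\ge1)$. Hence $a_i(l)=0$ for $l\ge T$. For $1\le l<T$, replace $z_t$ by $z_t^0$ in periods $l,\dots,T-1$. The modified future is independent of $(z_t:t\le0)$, and differs from the true future with probability at most $T\varepsilon$. Thus $a_i(l)\le2T\varepsilon\le a^l$.

Finally, no group has $K$ visits with $\chi_t=1$ in periods $1,\dots,T$, because the last of them would have $\chi_t=0$. Conditioning on the whole sequence $\{J_t\}$ and arguing as in Lemma \ref{l5}(ii), the two populations generate the same law of $(z_1,\dots,z_T)$.
\end{proof}

\subsection{Proof of Theorem \ref{th3}(ii) and (iii)}

The bounds on $W_\ind$ follow from Lemma \ref{l5} with $K=T+1$. Let $Q:=d\log n/T$.

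(ii) Suppose that $Q\ge1$. Take $K=1+\min\{T,k\}$, where $k:=\lceil9\log n/\log(2+Q)\rceil$. Since $Q\ge(2+Q)/3$ and $\log x\le\sqrt x$,
\[
\frac{dk}{eT}\ge\frac{9Q}{e\log(2+Q)}\ge(2+Q)^{1/2}.
\]
The distance in Lemma \ref{l5}(i) is thus either zero or at most $n^{2-9/2}\le1/2$. As $K\le2+9k_*$, the claim follows.

If $Q<1$, then $k_*\ge\log n/\log3$, and it suffices to show that $R_\ind\ge cn^{-1/2}$. Let the type be $(1/2,\dots,1/2)$ with probability $1/2\pm1/(8\sqrt n)$, and $(1,\dots,1)$ otherwise. The two means differ by $1/(16\sqrt n)$. By Pinsker's inequality, the distance is at most $1/2$ even if the types are observed.

(iii) If $T^\varepsilon<e^2$, take $K=T+1$, which is bounded and at most $d$. Otherwise $eT/d\le(T/d)^{1/2}\le d^{-\varepsilon/(2+2\varepsilon)}$. The distance in Lemma \ref{l5}(ii) is then at most $1/2$ for
\[
K=1+\min\{T,\lceil C_\varepsilon\log n/\log d\rceil\}\le d .
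\]
It remains to compare $k_0:=\min\{T,\log n/\log d\}$ with $k_*$. If $\log n\le d^2$, then $2+Q\le d^3$ and $k_*\ge k_0/3$. If $\log n>d^2$, then $2+Q\le(\log n)^2$, so $\log n/\log(2+Q)\ge(\log n)^{1/2}/2\ge T/2$ and $k_*\ge k_0/2$. This proves the claim. Conversely, $2+Q\ge(d/T)^{1/2}$ gives $k_*\le C_\varepsilon k_0$, which justifies the remark after the theorem. \qed

\subsection{Proof of necessity in Theorem \ref{th4}}

It suffices to treat the common parameter and to argue along subsequences.

If $T$ is bounded, then eventually $d>T$, and Theorem \ref{th3}(iii) bounds $W_\ind$ away from zero.

If $1+d/T\ge n^{c_1}$ for some $c_1>0$, fix $K$ with $c_1(K-1)>2$. The distance in Lemma \ref{l5}(ii) tends to zero, so eventually $R_\mix\ge R_\ind\ge6^{-K}/8$.

If $T\le C_1\log d$, fix $K$ with $(K-1)/2\ge2+C_1\log(1/a)$. For large $d$, we have $2T\le d$ and $KT/d\le d^{-1/2}$. Hence
\[
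2Td(KT/d)^{K-1}\le d^{2-(K-1)/2}\le a^T,
\]
and Lemma \ref{l6} bounds $W_\mix$ away from zero. Since $R\ge W/2$, this covers all four entries. \qed

\subsection{Proof of Theorem \ref{th5}}

\textbf{Part (i).} Let $q:=d_\alpha\ge20T$ and $h:=\lfloor q/2\rfloor$. Call a vector in $\mathbb F_2^q$ light if it has at most $q/20$ nonzero entries. By the entropy bound for binomial sums, there are at most $2^{0.29q}$ light vectors. For a uniformly random $h\times q$ binary matrix $H$, the probability that some nontrivial combination of the rows is light, or that the kernel contains a nonzero light vector, is at most $2^{0.29q}(2^{h-q}+2^{-h})<1$. Fix $H$ with neither property. It has full row rank. Since $2^{0.29q}<2^h$, some $b\in\mathbb F_2^h$ is not the image of a light vector.

Map $v\in\mathbb F_2^q$ to the point $\alpha$ with $\alpha_j=(-1)^{v_j}/(2\sqrt q)$. Let $\mathcal A_0$ and $\mathcal A_1$ be the images of $\{Hv=0\}$ and $\{Hv=b\}$. These sets are disjoint, and distinct points of their union are more than $20^{-1/2}>1/5$ apart. Under the uniform law on either set, any $T$ signs are independent and uniform. This is because a product of signs has mean zero unless its index set belongs to the row space of $H$.

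Let $\varphi_0$ be a smooth function with values in $[0,1]$, equal to one at zero and vanishing on $[1/100,\infty)$. Set
\[
\varphi(\alpha):=\sum_{\alpha^*\in\mathcal A_1}\varphi_0(|\alpha-\alpha^*|^2).
\]
The summands have disjoint supports, so each derivative of $\varphi$ is bounded in operator norm independently of $q$. Also $\varphi=l$ on $\mathcal A_l$ for $l=0,1$. Define
\[
g(z;\theta,\alpha):=\big(\theta-c_0\varphi(\alpha)-y,\ (\alpha-x)'\big)'.
\]
In population $l$, draw $\alpha_{i0}$ uniformly from $\mathcal A_l$. In each period, let $y$ be an independent random sign, and let $x=\pm\sqrt q\,e_j$ with probability $(1\pm\sqrt q\,\alpha_{i0,j})/(2q)$. Then $E[x]=\alpha_{i0}$ and $\theta_0=c_0l$. For small $c_0$, the symmetric part of the Jacobian is at least $I/2$ and $|\beta_{i0}|<1$. The mean of $g$ is bounded at real points of $\UU$, and its total variance is at most $q+1=d$. The probability of any sample path is a polynomial of degree at most $T$ in $\alpha_{i0}$, so it has the same mean in both populations.

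\textbf{Part (ii).} Fix distinct $u_1,\dots,u_T\in(0,1/2)$. The map to the first $T$ power sums has a nonsingular Jacobian at this point, by the Vandermonde formula. For large $N$ there are thus $u_1^*,\dots,u_T^*\in(0,1/2)$ with
\[
\sum_l(u_l^*)^j=\sum_lu_l^j+1/N,\qquad j=1,\dots,T.
\]
Let the list $\mathcal L$ contain $N$ copies of each $u_l$ and a single one. Let $\mathcal L^*$ contain $N$ copies of each $u_l^*$ and a single zero. The two lists have the same length and the same first $T$ power sums.

Let $q:=2(NT+1)$, and let $\varsigma_j:=1$ for $j\le q/2$ and $\varsigma_j:=-1$ otherwise. In the first population, the two halves of the type $p\in[0,1]^q$ are independent random permutations of $\mathcal L$ and $\mathcal L^*$. In the second, the lists are interchanged. We observe $z=(J,D)$, where $J$ is uniform on $\{1,\dots,q\}$ and $D$ is Bernoulli with mean $p_J$. The probability of any sample path is a polynomial of degree at most $T$ in $p$. After averaging over the permutations it depends only on the first $T$ power sums of each half, so the two laws coincide.

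With $v:=2\alpha\in\mathbb R^q$, let $g$ stack
\[
q(1-D)v_Je_J,\qquad (v_j^2-v_j)_{j\le q},\qquad v'v-1,\qquad \theta-\frac12\sum_j\varsigma_jv_j^2 .
\]
Only the first block is random. It has mean $(I-\operatorname{diag}(p))v$ and second moment at most $q|v|^2$. Condition \ref{c2} thus holds with absolute constants.

Let $j_0$ be the unique index with $p_{j_0}=1$. The moments vanish at $v=e_{j_0}$ and $\theta=\varsigma_{j_0}/2$. Hence $|\beta_{i0}|<1$, and $\theta_0$ equals $1/2$ in the first population and $-1/2$ in the second. Let $\beta\in\BB$ and $\varepsilon:=|g_i(\beta)|\le1$. The first block gives $\sum_{j\ne j_0}v_j^2\le4\varepsilon^2$. The next two give $|v_{j_0}-1|\le2\varepsilon+4\varepsilon^2$, and the last then gives $|\theta-\theta_0|\le C\varepsilon$. If $\varepsilon>1$, then $|\beta-\beta_{i0}|\le2\varepsilon$. In all cases $|\beta-\beta_{i0}|\le C|g_i(\beta)|$ for an absolute $C$. Reducing $c_0$ if necessary completes the proof. \qed

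\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

\textsc{Arellano, M., and S. Bonhomme} (2012), ``Identifying Distributional Characteristics in Random Coefficients Panel Data Models,'' \emph{Review of Economic Studies} 79, 987--1020.

\textsc{Barvinok, A.} (2016), \emph{Combinatorics and Complexity of Partition Functions}. Springer.

\textsc{Bonhomme, S., K. Jochmans, W. K. Newey, and M. Weidner} (2026), ``Higher-Order Neyman Orthogonality in Moment-Condition Models,'' arXiv:2605.10842.

\textsc{Bonhomme, S., K. Jochmans, and M. Weidner} (2024), ``A Neyman-Orthogonalization Approach to the Incidental Parameter Problem in Likelihood Models,'' arXiv:2412.10304.

\textsc{Botosaru, I., and J. L. Powell} (2026), ``Moments of Random Coefficients in Short Panels,'' arXiv:2608.31085.

\textsc{Chamberlain, G.} (1992), ``Efficiency Bounds for Semiparametric Regression,'' \emph{Econometrica} 60, 567--596.

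\textsc{Chang, W., and A. K. Kuchibhotla} (2026), ``Sharp Debiasing for Smooth Functional Estimation in Banach Spaces,'' arXiv:2604.01470.

\textsc{Chen, X., L. Liu, and R. Mukherjee} (2024), ``Method-of-Moments Inference for GLMs and Doubly Robust Functionals under Proportional Asymptotics,'' arXiv:2408.06103.

\textsc{Chernozhukov, V., I. Fern\'andez-Val, J. Hahn, and W. K. Newey} (2013), ``Average and Quantile Effects in Nonseparable Panel Models,'' \emph{Econometrica} 81, 535--580.

\textsc{Chernozhukov, V., J. A. Hausman, and W. K. Newey} (2019), ``Demand Analysis with Many Prices,'' NBER Working Paper 26424.

\textsc{Fern\'andez-Val, I., and J. Lee} (2013), ``Panel Data Models with Nonadditive Unobserved Heterogeneity: Estimation and Inference,'' \emph{Quantitative Economics} 4, 453--481; arXiv:1206.2966.

\textsc{Graham, B. S., and J. L. Powell} (2012), ``Identification and Estimation of Average Partial Effects in `Irregular' Correlated Random Coefficient Panel Data Models,'' \emph{Econometrica} 80, 2105--2152.

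\textsc{Hahn, J., and G. Kuersteiner} (2011), ``Bias Reduction for Dynamic Nonlinear Panel Models with Fixed Effects,'' \emph{Econometric Theory} 27, 1152--1191.

\textsc{Hahn, J., and W. K. Newey} (2004), ``Jackknife and Analytical Bias Reduction for Nonlinear Panel Models,'' \emph{Econometrica} 72, 1295--1319.

\textsc{Hall, P., and C. C. Heyde} (1980), \emph{Martingale Limit Theory and Its Application}. Academic Press.

\textsc{Kong, W., and G. Valiant} (2017), ``Spectrum Estimation from Samples,'' \emph{Annals of Statistics} 45, 2218--2247.

\textsc{Kong, W., and G. Valiant} (2018), ``Estimating Learnability in the Sublinear Data Regime,'' arXiv:1805.01626.

\textsc{Lu, J.} (2026), ``Optimal Linear Functional Estimation for Proportionally High-Dimensional Linear Models,'' arXiv:2610.06875.

\textsc{Nemirovskii, A. S., and S. M. Semenov} (1973), ``On Polynomial Approximation of Functions on Hilbert Space,'' \emph{Mathematics of the USSR-Sbornik} 21, 255--277.

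\textsc{Newey, W. K., and R. J. Smith} (2004), ``Higher Order Properties of GMM and Generalized Empirical Likelihood Estimators,'' \emph{Econometrica} 72, 219--255.

\textsc{Wu, Y., and P. Yang} (2016), ``Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation,'' \emph{IEEE Transactions on Information Theory} 62, 3702--3720.

\textsc{Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy} (2024), ``Causal Inference with High-Dimensional Discrete Covariates,'' arXiv:2405.00118.

}

\end{document}
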